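\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}
\title{\Large The Second-Order Capacity of Double Blind $T$-Private Information Retrieval with $N>T_1+T_2$ Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
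\maketitle

\begin{abstract}
In double blind $T$-private information retrieval (DB-TPIR), a $K_1\times K_2$ array of messages is replicated at $N$ servers. Two users hold the row and the column of the desired message. They hide these indices from each other, and from any $T_1$ and $T_2$ servers, respectively. For $\ell=N-T_1-T_2>0$, Lu, Jia and Jafar showed that the asymptotic capacity under bounded latency is $\ell/N$, and suggested that this rate is also optimal for finite arrays. We show that for fixed $N>T_1+T_2$, with no latency constraint, the capacity is
\[
\frac{\ell}{N}+\frac{1}{N\ell}\min\Big(\frac{T_1}{K_1},\frac{T_2}{K_2}\Big)+O\big(K_{\max}^{-3/2}+K_{\min}^{-2}\big),
\]
where $K_{\min}$ and $K_{\max}$ are the smaller and the larger of $K_1,K_2$. This determines the second-order term whenever the array grows with $K_{\max}=o(K_{\min}^2)$. Our scheme exceeds $\ell/N$ for all finite $K_1,K_2\ge 2$, while revealing nothing about the undesired messages. For $N=3$ and $T_1=T_2=1$, our bounds differ by less than $2^{-K_{\min}}$.
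\end{abstract}

\section{Introduction}
A request to a database can be as sensitive as the record it asks for. Private information retrieval (PIR) \cite{CKGS} protects the request by spreading it over several servers. For long messages the figure of merit is the capacity, the largest number of desired bits per downloaded bit. With one user, the role of the number of messages $K$ is well understood. If any $T<N$ of the $N$ servers may collude, the capacity is $(1-T/N)/(1-(T/N)^K)$ \cite{SJ,SJT}, which converges exponentially fast in $K$. Under symmetric privacy, where the user must learn nothing about the other messages, the capacity without collusion is $1-1/N$ for every $K\geq2$ \cite{SJS}.

Lu, Jia and Jafar \cite{LJJ} introduced double blind $T$-PIR (DB-TPIR), in which the address of the message is split between two users. Using cross-subspace alignment (CSA) \cite{JSJ}, they achieved the rate $1-(T_1+T_2)/N$. Their main theorem says that this rate is optimal as $K_1,K_2\to\infty$, provided that the number of jointly encoded bits stays bounded. For finite $K_1,K_2$ they proved
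\begin{equation}\label{eq:old}
1-\frac{T_1+T_2}{N}\le C\le \min_{m\in\{1,2\}}\frac{1-T_m/N}{1-(T_m/N)^{K_m}},
\end{equation}
and, by analogy with symmetric PIR, they expected the lower bound to be tight. Zhu, Yan and Tang \cite{ZYT} extended the scheme to coded storage and faulty servers; for DB-TPIR their rate is again $1-(T_1+T_2)/N$. A similar expression, $1-dT/N$, is the optimal rate of \emph{linear} homomorphic secret sharing for polynomials of degree $d$, as shown by Fosli, Ishai, Kolobov and Wootters \cite{FIKW}. They also beat linear schemes in some cases by allowing nonlinear reconstruction and a small error probability. We know of no earlier improvement on \eqref{eq:old} for $N>T_1+T_2$.

Our goal is to find how the capacity depends on $K_1,K_2$ when $N>T_1+T_2$. Neither single-user pattern carries over. For $K_1=K_2=K$ we prove that
\[
C=1-\frac{T_1+T_2}{N}+\frac{\min(T_1,T_2)}{N(N-T_1-T_2)\,K}+O(K^{-3/2}),
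\]
with or without symmetric privacy. To compare with \eqref{eq:old}, take $N=3$ and $T_1=T_2=1$. For $K=2$ our scheme approaches rate $1/2$, against $1/3$ for CSA. For $K=20$, the bounds in \eqref{eq:old} are $1/3$ and about $2/3$, while we obtain $0.35\le C\le 0.3500004$.

The scheme runs many CSA streams in parallel. Terms that depend on only one user's data can be added to their interference at no download cost. We choose such terms so that the interference of different streams obeys a linear relation. From this relation the users compute what an additional, nonexistent server would have answered in some streams, and each of those streams delivers one more symbol. The scheme builds on CSA, and on the repeated poles and aligned noise of \cite{JJ,CJWJ}. Emulating a missing server is an idea that goes back, in a different form, to \cite{CKGS}, and revealing a masked value to linearize a product recalls \cite{Beaver}.

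The converse applies the recursion of Sun and Jafar \cite{SJT} to many coupled executions of a scheme at once. The main new step is a coupling in which $T_1+1$ servers can nearly reproduce the answers of all the others. It accounts for the factor $N-T_1-T_2$ in the second-order term.

Section \ref{sec:problem} defines the problem and Section \ref{sec:results} states the results. Section \ref{sec:proofs} contains the proofs and an example. Section \ref{sec:conclusion} lists open questions.

\emph{Notation:} We write $[a:b]=\{a,\dots,b\}$, which is empty if $a>b$, and $X_{\mathcal I}=(X_i)_{i\in\mathcal I}$. The $i$th entry of a vector $\bu$ is $\bu(i)$, and $\bu'$ is its transpose. The messages with rows in $\mathcal K$ and columns in $\mathcal J$ are denoted by $\W(\mathcal K,\mathcal J)$. Constants implied by $O(\cdot)$ depend only on $N$.

\section{Problem Statement: DB-TPIR}\label{sec:problem}
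We use the model of \cite{LJJ}. Each of $N$ servers stores the array $\W$ of independent messages $\W(k,j)$, $k\in[1:K_1]$, $j\in[1:K_2]$, each uniform on $\F^L$. User $m\in\{1,2\}$ has a uniform index $\theta_m\in[1:K_m]$ and private randomness $\cZ_m$. The servers share randomness $\widetilde{\cZ}$ that the users do not see. The variables $\W,\theta_1,\theta_2,\cZ_1,\cZ_2,\widetilde{\cZ}$ are discrete and independent. Put $\theta=(\theta_1,\theta_2)$.

User $m$ sends Server $n$ a query $Q^{(m)}_n$, which is a function of $(\theta_m,\cZ_m)$. Server $n$ sends both users an answer $A_n$, which is a function of $(Q_n^{(1)},Q_n^{(2)},\W,\widetilde{\cZ})$. For $m=1,2$ we require
\begin{align*}
&\text{[$T_m$-Privacy]}&& I(\theta_m;Q^{(m)}_{\cT})=0\quad\text{for all }\cT\subset[1:N],\ |\cT|\le T_m,\\
&\text{[Inter-user Privacy]}&& I(\theta_{3-m};A_{[1:N]}\mid\theta_m,\cZ_m,\W(\theta))=0,\\
&\text{[Correctness]}&& H(\W(\theta)\mid A_{[1:N]},\theta_m,\cZ_m)=0.
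\end{align*}
By independence, the first condition is equivalent to the one in \cite{LJJ}. A scheme has \emph{symmetric privacy} if it also satisfies
\[
I(\W,\theta_{3-m};A_{[1:N]}\mid\theta_m,\cZ_m,\W(\theta))=0,\qquad m=1,2.
\]

The rate is $R=L/D$, where $D$ is the maximum total number of downloaded $q$-ary symbols. As usual, answers are self-delimiting (for instance, their lengths are fixed by the queries), so that in $q$-ary units
\begin{equation}\label{eq:download}
\sum_{n=1}^N H(A_n\mid Q_n^{(1)},Q_n^{(2)},\widetilde{\cZ})\le D .
\end{equation}
The capacity $C$ is the supremum of $R$ over all schemes and all $q,L$. The supremum over schemes with symmetric privacy is $C_{\rm sym}\le C$. No bound on $q$ or $L$, that is, on latency, is imposed.

From here on $K_1,K_2\ge2$, $T_1,T_2\ge1$, and
\[
T=T_1+T_2,\qquad \ell=N-T\ge1,\qquad \beta=\frac{T_1}{K_1}+\frac{T_2}{K_2}.
\]

\section{Results}\label{sec:results}
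Our main result is the following expansion.

\begin{theorem}\label{thm:main}
Let $N>T_1+T_2$, $K_{\min}=\min(K_1,K_2)$ and $K_{\max}=\max(K_1,K_2)$. Both $C$ and $C_{\rm sym}$ equal
\begin{equation}\label{eq:main}
1-\frac{T_1+T_2}{N}+\frac{1}{N\ell}\min\Big(\frac{T_1}{K_1},\frac{T_2}{K_2}\Big)+O\big(K_{\max}^{-3/2}+K_{\min}^{-2}\big).
\end{equation}
If $T_1=T_2=1$, or if $\ell=1$, the error term is $O(K_{\min}^{-2})$.
\end{theorem}

Thus $C\to1-(T_1+T_2)/N$ as $K_1,K_2\to\infty$ at any relative speed, without the bounded-latency assumption of \cite{LJJ}. The next term has order $1/K_{\max}$, and it dominates the error when $K_{\max}=o(K_{\min}^2)$. Theorem \ref{thm:main} follows from two non-asymptotic results.

\begin{theorem}\label{thm:converse}
Let $N>T_1+T_2$. Then
\begin{equation}\label{eq:conv1}
NC-\ell\le\frac{T_2}{K_2}+\frac{\ell}{(1+\ell/T_1)^{K_1}-1}.
\end{equation}
Moreover, for every $s\in[1:K_2-1]$, with $\sigma=(1+1/T_1)^{-\lfloor K_1/2\rfloor}$,
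\begin{equation}\label{eq:conv2}
NC-\ell\le\Big(1+\frac{T_2-1}{s}\Big)\left[\frac{T_2}{\ell(K_2-s)}\Big(1+\frac{2T_1}{K_1}\Big)+\frac{2T_1}{K_1}(\beta+\sigma)\right].
\end{equation}
Both bounds also hold with the two users exchanged.
\end{theorem}

\begin{theorem}\label{thm:ach}
For $N>T_1+T_2$ and all $K_1,K_2\ge2$,
\begin{equation}\label{eq:ach}
C\ge C_{\rm sym}\ge\frac1N\left(\ell+\min_{m\in\{1,2\}}\frac{T_m}{\ell(K_m-1)+T_m}\right).
\end{equation}
\end{theorem}

In particular, the lower bound in \eqref{eq:old} is never tight in this range. With three servers, \eqref{eq:conv1} and \eqref{eq:ach} almost coincide.

\begin{corollary}
For $N=3$, $T_1=T_2=1$ and all $K_1,K_2\ge2$,
\[
\frac13\Big(1+\frac1{K_{\max}}\Big)\le C_{\rm sym}\le C\le\frac13\Big(1+\frac1{K_{\max}}+\frac1{2^{K_{\min}}-1}\Big).
\]
\end{corollary}

\section{Second-Order Capacity of DB-TPIR}\label{sec:proofs}

\subsection{Theorem \ref{thm:converse}: Converse}
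The converse uses only $T_m$-privacy, correctness and \eqref{eq:download}. Fix a scheme of rate $R$.

A \emph{tuple of User $m$ for index $k$} is a random list of $N$ queries with the law of $Q^{(m)}_{[1:N]}$ given $\theta_m=k$. Given one tuple, a set $\cT$ of at most $T_m$ servers, and any index $k'$, we can \emph{attach} a tuple for $k'$ along $\cT$. To do so, keep the queries to $\cT$, and draw the others from their conditional law given these queries and $\theta_m=k'$. By $T_m$-privacy the result has the law of a tuple for $k'$.

We will build tuples for each user in this way, independently of the other user's tuples and of $(\W,\widetilde{\cZ})$. Each pair of tuples, one per user, defines $N$ answers. \emph{Every entropy in this subsection is conditioned on $\widetilde{\cZ}$ and on all tuples.} The messages remain independent and uniform, and the following facts hold.
\begin{itemize}
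\item[(P1)] An entropy involving messages and answers is the average of a fixed function of the queries that produce those answers. So it depends only on the joint law of those queries.
\item[(P2)] The $N$ answers to a pair of tuples for $(k,j)$ determine $\W(k,j)$. Indeed, one can run User 1's decoder with any value of $\cZ_1$ that generates its tuple.
\end{itemize}

Next we symmetrize. Take messages with $N!\,K_1!\,K_2!$ parts, one for each way of permuting the servers, rows and columns. On each part run an independent copy of the scheme, relabelled accordingly. The rate is unchanged, and entropies add over the parts. We may therefore assume:
\begin{itemize}
\item[(P3)] All answers have the same entropy $d$. For a pair of tuples for $(k,j)$, the value of $I(\W(k,j);A_{\cS})$ depends only on $|\cS|$.
\end{itemize}
Measure entropy in units of $d$, so that each answer has entropy $1$, and write $\ell+\varepsilon$ for the entropy of a message. By \eqref{eq:download}, $NR\le\ell+\varepsilon$. It suffices to bound $\varepsilon$ by the right sides of \eqref{eq:conv1} and \eqref{eq:conv2}, and we may assume $\varepsilon\ge0$.

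The first lemma says that $T$ answers and the desired message nearly determine all $N$ answers.

\begin{lemma}\label{lem:grid}
For a pair of tuples for $(k,j)$ and any set $\cS$ of $T$ servers,
\[
I(\W(k,j);A_{\cS})\le\beta,\qquad H(A_{[1:N]}\mid A_{\cS},\W(k,j))\le\beta .
\]
\end{lemma}
\begin{proof}
Split $\cS$ into $\cT_1,\cT_2$ with $|\cT_m|=T_m$. For each user $m$ take $K_m$ tuples, one per index, that agree on $\cT_m$. Let $\Gamma$ collect the answers of $\cS$ to all $K_1K_2$ pairs. A server in $\cT_1$ sees at most $K_2$ different pairs of queries, and a server in $\cT_2$ at most $K_1$. Since the messages are independent,
\[
\sum_{k,j}I(\W(k,j);\Gamma)\le H(\Gamma)\le T_1K_2+T_2K_1=K_1K_2\beta.
\]
With (P3) this gives the first bound. By (P2),
\[
H(A_{[1:N]}\mid A_{\cS},\W(k,j))=H(A_{[1:N]}\mid A_{\cS})-H(\W(k,j)\mid A_{\cS})\le\ell-(\ell+\varepsilon-\beta)\le\beta.\qedhere
\]
\end{proof}

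Now fix a finite family of tuples of User 2, a set $\cE$ of more than $T_1$ servers, and $J\le K_2$. Take a single tuple of User 1, and let $B_n$ be the list of answers of Server $n$ when this tuple is paired with each member of the family. For $k\in[0:K_1]$, let $\cW_k$ consist of all messages that lie in rows $[1:k]$ or in columns $[J+1:K_2]$. Define
\[
h_k=\binom{|\cE|}{T_1}^{-1}\sum_{\cT\subset\cE,\ |\cT|=T_1}H(B_{\cT}\mid\cW_k).
\]
By (P1) and $T_1$-privacy, $h_k$ does not depend on the index of User 1's tuple. The next lemma is the recursion of \cite{SJT} for these lists.

\begin{lemma}\label{lem:rec}
Let $k\in[1:K_1]$. Suppose that $H(\W(k,[1:J])\mid B_{\cE},\cW_{k-1})\le\eta$ when User 1's tuple is for index $k$. Then
\[
\frac{|\cE|}{T_1}\,h_{k-1}\ge J(\ell+\varepsilon)-\eta+h_k .
\]
\end{lemma}
\begin{proof}
Han's inequality \cite[Theorem 17.6.1]{CT} says that the entropy per variable, averaged over all subsets of a given size, does not increase with the size. Hence
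\[
\frac{|\cE|}{T_1}h_{k-1}\ge H(B_{\cE}\mid\cW_{k-1})=I(\W(k,[1:J]);B_{\cE}\mid\cW_{k-1})+H(B_{\cE}\mid\cW_k).
\]
The first term on the right is at least $J(\ell+\varepsilon)-\eta$, and the second is at least $h_k$.
\end{proof}

\subsubsection*{Proof of \eqref{eq:conv1}}
Take $K_2$ tuples of User 2, one per index, that agree on a set of $T_2$ servers. Let $\cE$ be the other $T_1+\ell$ servers and let $J=K_2$. The servers outside $\cE$ give only $T_2$ answers in total, so by (P2) Lemma \ref{lem:rec} applies with $\eta=T_2$. Put $\rho=T_1/(T_1+\ell)$. Iterating the lemma gives
\[
T_1K_2\ge h_0\ge\big(K_2(\ell+\varepsilon)-T_2\big)\sum_{k=1}^{K_1}\rho^k=\big(K_2(\ell+\varepsilon)-T_2\big)\frac{T_1}{\ell}\big(1-\rho^{K_1}\big).
\]
Solving for $\varepsilon$ gives \eqref{eq:conv1}. \hfill$\square$

\subsubsection*{Proof of \eqref{eq:conv2}}
Let $J=K_2-s$ and $\cC=[J+1:K_2]$. Put $P=T_2+\ell-1$ and $\cE=[P+1:N]$, so that $|\cE|=T_1+1$. We construct a family of $\ell J$ tuples of User 2, along with a sequence of queries $y_1,\dots,y_\nu$, where $\nu=T_2+(\ell-1)J$. The query $y_i$ goes to the server in $[1:P]$ that is congruent to $i$ modulo $P$.
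\begin{itemize}
\item There are $J$ \emph{main} tuples. Main tuple $j$ is for index $j$, and its queries to the servers $[1:P]$ are $y_{(j-1)(\ell-1)+1},\dots,y_{j(\ell-1)+T_2}$. For $j>1$ it is attached to main tuple $j-1$ along the first $T_2$ of these queries.
\item There is one \emph{auxiliary} tuple for each $i\in[T_2+1:\nu]$. The queries $y_{i-T_2+1},\dots,y_i$ all belong to the first main tuple that contains $y_i$, and auxiliary tuple $i$ is attached along them. It is for the index $c(i)\in\cC$ with $c(i)\equiv i\pmod s$.
\end{itemize}
Let $Y_i$ be the answer to $y_i$ and to User 1's query for the same server. Each list $B_n$ has $\ell J$ entries, so the entropy deficit
\[
\delta_k=T_1\ell J-h_k
\]
lies between $0$ and $T_1\ell J$. We show that it is small at $k_0=\lceil K_1/2\rceil$, and then that a large $\varepsilon$ would make it grow linearly in $k$.

\begin{lemma}\label{lem:upper}
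$\delta_{k_0}\le T_1\big(T_2+\ell J(\beta+\sigma)\big)$.
\end{lemma}
\begin{proof}
Let User 1's tuple be for index $k$. By (P2) for the main tuples, $B_{\cE}$ and $Y_{[1:\nu]}$ determine $\W(k,[1:J])$. Therefore
\[
H(\W(k,[1:J])\mid B_{\cE},\cW_{k-1})\le T_2+\sum_{i=T_2+1}^{\nu}H(Y_i\mid Y_{[i-T_2+1:i-1]},B_{\cE},\cW_{k-1}).
\]
In the $i$th term, the conditioning includes $(T_2-1)+(T_1+1)=T$ answers to auxiliary tuple $i$, as well as its desired message $\W(k,c(i))$. Since $Y_i$ is another answer to that tuple, the term is at most $\beta$ by Lemma \ref{lem:grid}.

So Lemma \ref{lem:rec} applies with $\eta=T_2+\ell J\beta$. As $\varepsilon\ge0$, it gives $\delta_k\ge(1+1/T_1)\delta_{k-1}-\eta$, or equivalently
\[
\delta_k-T_1\eta\ge(1+1/T_1)(\delta_{k-1}-T_1\eta).
\]
Iterating from $k_0$ to $K_1$ yields $\delta_{k_0}-T_1\eta\le\sigma\delta_{K_1}\le\sigma T_1\ell J$.
\end{proof}

\begin{lemma}\label{lem:lower}
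With $\gamma=s/(s+T_2-1)$, we have $\delta_{k_0}\ge k_0(\gamma\ell J\varepsilon-T_2)$.
\end{lemma}
\begin{proof}
Cut $[T_2+1:\nu]$ into consecutive intervals of length $s+T_2-1$, the last possibly shorter. The first $s$ elements of an interval, or all of them if there are fewer, form a \emph{group} $\cG$. The groups have three properties:
\begin{itemize}
\item the auxiliary tuples in one group are for distinct indices;
\item the sets $\overline{\cG}=\bigcup_{i\in\cG}[i-T_2+1:i]$ are pairwise disjoint;
\item $\sum_{\cG}|\cG|\ge\gamma(\ell-1)J$.
\end{itemize}
Fix $\cT\subset\cE$ with $|\cT|=T_1$. Let $B^{\cG}_{\cT}$ be the answers of $\cT$ to the auxiliary tuples in $\cG$, and put
\[
\iota_{k,\cG}=I\big(\W(k,\cC);B_{\cT}^{\cG}\mid\W([1:k-1],\cC)\big).
\]

Let User 1's tuple be for index $k$. Let $U$ collect the answers of the servers outside $\cT$ to the auxiliary tuples in $\cG$. It consists of $Y_{\overline{\cG}}$ and $\ell|\cG|$ further answers. Together, $U$ and $B_{\cT}^{\cG}$ determine $|\cG|$ distinct messages of $\W(k,\cC)$. Hence
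\[
I\big(\W(k,\cC);U\mid B_{\cT}^{\cG},\W([1:k-1],\cC)\big)\ge|\cG|(\ell+\varepsilon)-\iota_{k,\cG}.
\]
Since $H(U)\le|\overline{\cG}|+\ell|\cG|$, and $\cW_{k-1}$ contains all the columns $\cC$,
\begin{equation}\label{eq:group}
H(Y_{\overline{\cG}}\mid B_{\cT},\cW_{k-1})\le H\big(U\mid B_{\cT}^{\cG},\W([1:k],\cC)\big)\le|\overline{\cG}|-|\cG|\varepsilon+\iota_{k,\cG}.
\end{equation}

The messages $\W(k,[1:J])$ are determined by $B_{\cT}$, by $Y_{[1:\nu]}$, and by the $J$ answers of the one server in $\cE\setminus\cT$ to the main tuples. Apply \eqref{eq:group} to each of the disjoint sets $\overline{\cG}$, and bound the entropy of each remaining answer by $1$. As $J+\nu=T_2+\ell J$,
\[
H(\W(k,[1:J])\mid B_{\cT},\cW_{k-1})\le T_2+\ell J-\gamma(\ell-1)J\varepsilon+\sum_{\cG}\iota_{k,\cG}.
\]
Subtracting this from $H(\W(k,[1:J])\mid\cW_{k-1})=J(\ell+\varepsilon)$, and using $\gamma\le1$, we get
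\begin{equation}\label{eq:step}
H(B_{\cT}\mid\cW_{k-1})-H(B_{\cT}\mid\cW_k)\ge\gamma\ell J\varepsilon-T_2-\sum_{\cG}\iota_{k,\cG}.
\end{equation}

User 1 enters \eqref{eq:step} only through its queries to $\cT$. By (P1) and $T_1$-privacy, \eqref{eq:step} holds whatever the index of its tuple, so we may sum over $k\in[1:k_0]$. Since $\cW_0=\W([1:K_1],\cC)$, the chain rule gives
\[
\sum_{k=1}^{k_0}\sum_{\cG}\iota_{k,\cG}\le\sum_{\cG}I(\cW_0;B_{\cT}^{\cG})\le\sum_{\cG}\Big(T_1|\cG|-H(B_{\cT}^{\cG}\mid\cW_0)\Big)\le T_1\ell J-H(B_{\cT}\mid\cW_0).
\]
The last step uses subadditivity: $B_{\cT}$ consists of the lists $B_{\cT}^{\cG}$ and $T_1(\ell J-\sum_{\cG}|\cG|)$ other answers. The summed inequality thus becomes
\[
T_1\ell J-H(B_{\cT}\mid\cW_{k_0})\ge k_0(\gamma\ell J\varepsilon-T_2).
\]
Averaging over $\cT$ proves the lemma.
\end{proof}

Since $k_0\ge K_1/2$, Lemmas \ref{lem:upper} and \ref{lem:lower} give
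\[
\gamma\ell J\varepsilon\le T_2+\frac{2T_1}{K_1}\big(T_2+\ell J(\beta+\sigma)\big).
\]
Dividing by $\gamma\ell J$ gives \eqref{eq:conv2}. The model is symmetric in the users, so Theorem \ref{thm:converse} is proved. \hfill$\square$

\subsection{Theorem \ref{thm:ach}: Achievability}
A \emph{stream} is a rational function of $x$, of which each server returns one value. The scheme has $S$ ordinary streams, carrying $\ell$ desired symbols each, and $r$ extended streams, carrying $\ell+1$ each. With $\kappa_m=K_m-1$, we set
\[
S=\ell\kappa_1\kappa_2,\qquad r=\min(T_1\kappa_2,\ T_2\kappa_1).
\]
For each $j\in[1:r]$ choose $\mathcal U_j,\mathcal V_j\subset[1:S]$ with $|\mathcal U_j|=\ell\kappa_1$ and $|\mathcal V_j|=\ell\kappa_2$, such that
\begin{equation}\label{eq:load}
\text{each $i\in[1:S]$ lies in at most $T_1$ of the $\mathcal U_j$ and at most $T_2$ of the $\mathcal V_j$.}
\end{equation}
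For the $\mathcal U_j$, split $[1:S]$ into $\kappa_2$ equal parts and use each part at most $T_1$ times. The $\mathcal V_j$ are chosen in the same way. Take $q\ge N+\ell+r$, and fix distinct elements $\alpha_1,\dots,\alpha_N$, $f_1,\dots,f_\ell$, $t_1,\dots,t_r$ of $\F$. The point $t_j$ will serve as an extra server for extended stream $j$.

Let $\be_m\in\F^{\kappa_m}$ be the $\theta_m$th unit vector if $\theta_m\le\kappa_m$, and zero if $\theta_m=K_m$. For a vector $\ba$, let $\widehat{\ba}$ be $\ba$ with the entry $1-\sum_k\ba(k)$ appended. For $V\in\F^{K_1\times K_2}$ put $V[\ba,\bb]=\widehat{\ba}'V\widehat{\bb}$. This is affine in each argument, and $V[\be_1,\be_2]=V(\theta)$.

\subsubsection{Queries}
User $m$ \emph{shares a vector $\mathbf y$ at the point $t$} by forming $\mathbf y+(x-t)\bz(x)$, where $\bz$ is a fresh uniform vector polynomial of degree less than $T_m$ \cite{Shamir}. User 1 forms three layers of polynomials.
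\begin{itemize}
\item \emph{Layer 1.} With fresh uniform $\bz_0,\dots,\bz_\ell$ of degree less than $T_1$,
\[
\ba_p(x)=\be_1+(x-f_p)\bz_p(x)\quad(p\in[1:\ell]),\qquad \widetilde{\ba}(x)=\be_1+(x-f_1)^2\bz_0(x).
\]
Let $\omega_1=(\theta_1,\bz_0,\dots,\bz_\ell)$.
\item \emph{Layer 2.} For each $j$, it shares at $t_j$ the indicator vector of $\omega_1$, which has one entry for each possible value of $\omega_1$. Let $\omega_1^*$ consist of $\omega_1$ and the randomness of this layer.
\item \emph{Layer 3.} For each $j$, it shares at $t_j$ the indicator vector of $\omega_1^*$.
\end{itemize}
User 2 does the same with $\be_2$ and $T_2$, which defines $\bb_p,\widetilde{\bb},\omega_2,\omega_2^*$. Server $n$ receives the values of all these polynomials at $\alpha_n$.

Given the index and all randomness drawn earlier, the values of each polynomial of User $m$ at any $T_m$ servers are uniform. So the queries to these servers are jointly uniform for every index, and $T_m$-privacy holds.

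The last two layers let the servers insert functions of one user's data into the interference. Call a rational function \emph{computable} if each Server $n$ can compute its value at $\alpha_n$.

\begin{lemma}\label{lem:insert}
Let $\mathcal I\subset[1:r]$ with $|\mathcal I|\le T-T_m$. For $j\in\mathcal I$, let $\lambda_j$ be an $\F$-valued function on the range of $\omega_m$ that is known to all servers. Then there is a computable polynomial $E$ of degree less than $T$, determined by the $\lambda_j$ and $\omega_m^*$, with $E(t_j)=\lambda_j(\omega_m)$ for all $j\in\mathcal I$. The same holds for functions of $\omega_m^*$, with $E$ then depending also on Layer 3.
\end{lemma}
\begin{proof}
Take the inner product of the table of values of $\lambda_j$ with the Layer 2 sharing at $t_j$. This is a computable polynomial of degree at most $T_m$ that equals $\lambda_j(\omega_m)$ at $t_j$. Multiply it by the Lagrange polynomial of degree $|\mathcal I|-1$ that is $1$ at $t_j$ and $0$ at the other points of $t_{\mathcal I}$. Summing over $j$ gives $E$, of degree at most $T_m+|\mathcal I|-1<T$. For functions of $\omega_m^*$, use Layer 3 instead.
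\end{proof}

\subsubsection{Header}
Let $\bu_j\in\F^S$ hold the $\ell\kappa_1$ entries of $\ba_1(t_j),\dots,\ba_\ell(t_j)$ in the positions $\mathcal U_j$, and zeros elsewhere. Let $\bv_j\in\F^S$ hold the entries of $\bb_1(t_j),\dots,\bb_\ell(t_j)$ in the positions $\mathcal V_j$, and zeros elsewhere. By Lagrange interpolation, $\bu_j+\bv_j$ is a sum of $N$ vectors, the $n$th of which is known to Server $n$. That server adds an independent uniform vector $\bxi_{j,n}\in\F^S$ from the common randomness and sends the result. By summing, both users obtain
\[
\bg_j=\bu_j+\bv_j+\bxi_j,\qquad\text{where }\bxi_j=\sum_n\bxi_{j,n}.
\]
This header has $NrS$ symbols and is sent once.

\subsubsection{Streams}
The messages are cut into blocks of $\ell S+(\ell+1)r$ symbols. All blocks use the same queries and header, and we describe one block. Arrange its symbols into $K_1\times K_2$ matrices $V_{i,p}$, for $i\in[1:S]$, $p\in[1:\ell]$, and $V^*_{j,p}$, for $j\in[1:r]$, $p\in[0:\ell]$. Each matrix holds one symbol of every message. Define the computable functions
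\begin{align*}
\Phi_i^0(x)&=\sum_{p=1}^\ell\frac{V_{i,p}[\ba_p,\bb_p]}{x-f_p},\\
\Psi_j^0(x)&=\sum_{p=1}^\ell\frac{V^*_{j,p}[\ba_p,\bb_p]}{x-f_p}+\frac{V^*_{j,0}[\widetilde{\ba},\bb_1]+V^*_{j,0}[\ba_1,\widetilde{\bb}]-V^*_{j,0}[\ba_1,\bb_1]}{(x-f_1)^2}.
\end{align*}
The $\Phi_i^0$ are the CSA streams of \cite{LJJ}. For any $V$, the polynomial $V[\ba_p,\bb_p]$ has degree at most $T$ and equals $V(\theta)$ at $f_p$.

The last numerator has degree at most $T+1$, and it is congruent to $V_{j,0}^*(\theta)$ modulo $(x-f_1)^2$. To see this, note that $\widetilde{\ba}\equiv\be_1$ and $\widetilde{\bb}\equiv\be_2$, while
\[
V[\ba_1,\bb_1]-V[\be_1,\bb_1]-V[\ba_1,\be_2]+V[\be_1,\be_2]
\]
is bilinear in $(\ba_1-\be_1,\bb_1-\be_2)$ and hence divisible by $(x-f_1)^2$. So $\Phi_i^0$ and $\Psi_j^0$ have the respective forms
\begin{align}
&\sum_{p=1}^\ell\frac{V_{i,p}(\theta)}{x-f_p}+(\text{polynomial of degree}<T),\label{eq:form1}\\
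&\sum_{p=1}^\ell\frac{V^*_{j,p}(\theta)}{x-f_p}+\frac{V^*_{j,0}(\theta)}{(x-f_1)^2}+(\text{polynomial of degree}<T).\label{eq:form2}
\end{align}
Form \eqref{eq:form1} has $N$ unknown coefficients, but \eqref{eq:form2} has $N+1$. To supply the missing equation, we change only the polynomial parts, producing streams $\Phi_i,\Psi_j$ that satisfy
\begin{equation}\label{eq:relation}
\Psi_j(t_j)+\sum_{i=1}^S\bg_j(i)\,\Phi_i(t_j)=0,\qquad j\in[1:r].
\end{equation}

\subsubsection{Enforcing the relation}
Expand $\Psi_j^0(t_j)+\sum_i\bg_j(i)\Phi_i^0(t_j)$ and sort its terms into two classes. The first class has the terms $(\bu_j(i)+\bxi_j(i))\Phi_i^0(t_j)$ and the terms of $\Psi_j^0(t_j)$ that do not contain $\widetilde{\bb}$. For fixed $\omega_1$, these are affine in $\bv_j$. The second class has the terms $\bv_j(i)\Phi_i^0(t_j)$ and the term containing $\widetilde{\bb}$. For fixed $\omega_2$, these are affine in $\bu_j$. Therefore
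\begin{equation}\label{eq:split}
\begin{split}
\Psi_j^0(t_j)+\sum_i\bg_j(i)\Phi_i^0(t_j)={}&\lambda_{j,0}(\omega_1)+\sum_{i\in\mathcal V_j}\lambda_{j,i}(\omega_1)\bv_j(i)\\
&+\mu_{j,0}(\omega_2)+\sum_{i\in\mathcal U_j}\mu_{j,i}(\omega_2)\bu_j(i).
\end{split}
\end{equation}
The functions $\lambda_{j,i},\mu_{j,i}$ are determined by $\W$ and $\bxi_j$, so all servers know them. By \eqref{eq:load} and Lemma \ref{lem:insert}, for each $i$ there are computable polynomials $E_i,F_i$ of degree less than $T$ with
\[
E_i(t_j)=\lambda_{j,i}(\omega_1)\ \text{ whenever } i\in\mathcal V_j,\qquad F_i(t_j)=\mu_{j,i}(\omega_2)\ \text{ whenever } i\in\mathcal U_j.
\]
Given $\W$ and the $\bxi_j$, the polynomial $E_i$ depends only on $\omega_1^*$, and $F_i$ only on $\omega_2^*$. Let $Z_i$ be a uniform polynomial of degree less than $T$, and set
\[
\Phi_i=\Phi_i^0-E_i-F_i+Z_i .
\]
The terms $\sum_i\bv_j(i)E_i(t_j)$ and $\sum_i\bu_j(i)F_i(t_j)$ cancel the two sums on the right of \eqref{eq:split}. What remains is
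\[
\Psi_j^0(t_j)+\sum_i\bg_j(i)\Phi_i(t_j)=\lambda_j^*(\omega_1^*)+\mu_j^*(\omega_2^*),
\]
where
\begin{align*}
\lambda_j^*(\omega_1^*)&=\lambda_{j,0}(\omega_1)+\sum_i\big(\bu_j(i)+\bxi_j(i)\big)\big(Z_i(t_j)-E_i(t_j)\big),\\
\mu_j^*(\omega_2^*)&=\mu_{j,0}(\omega_2)+\sum_i\Big(\bv_j(i)Z_i(t_j)-\big(\bv_j(i)+\bxi_j(i)\big)F_i(t_j)\Big).
\end{align*}
The $Z_i$ are drawn from the common randomness, so the servers know the functions $\lambda_j^*,\mu_j^*$. Lemma \ref{lem:insert} with $\mathcal I=\{j\}$ gives computable polynomials $E_j^*,F_j^*$ of degree less than $T$ with $E_j^*(t_j)=\lambda_j^*(\omega_1^*)$ and $F_j^*(t_j)=\mu_j^*(\omega_2^*)$. Let $Z_j^*$, also from the common randomness, be uniform among the polynomials of degree less than $T$ that vanish at $t_j$. Set
\[
\Psi_j=\Psi_j^0-E_j^*-F_j^*+Z_j^* .
\]
Then \eqref{eq:relation} holds, and $\Phi_i,\Psi_j$ still have the forms \eqref{eq:form1} and \eqref{eq:form2}. All the $Z_i,Z_j^*$ are independent and are drawn afresh for each block. Server $n$ sends the $S+r$ symbols $\Phi_i(\alpha_n)$ and $\Psi_j(\alpha_n)$.

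\subsubsection{Correctness}
Let $\Pi(x)=\prod_{p=1}^\ell(x-f_p)$. Then $\Pi\Phi_i$ is a polynomial of degree less than $N$, so each user recovers $\Phi_i$ from its $N$ values. The header and \eqref{eq:relation} now give $\Psi_j(t_j)$. Since $(x-f_1)\Pi\Psi_j$ is a polynomial of degree at most $N$, the values at $\alpha_1,\dots,\alpha_N,t_j$ determine $\Psi_j$. The desired symbols are the partial fraction coefficients in \eqref{eq:form1} and \eqref{eq:form2}.

\subsubsection{Inter-user and symmetric privacy}
Condition on $\Omega=(\W,\theta_1,\theta_2,\cZ_1,\cZ_2)$. The header is uniform because of the $\bxi_{j,n}$. Given also the header, the functions $\Phi_i^0-E_i-F_i$ are fixed. So the $\Phi_i$ are independent, and each is uniform among the functions of the form \eqref{eq:form1}. Given also the $\Phi_i$, the $Z_i$ are fixed. So the $\Psi_j$ are independent, and each is uniform among the functions of the form \eqref{eq:form2} that satisfy \eqref{eq:relation}. Different blocks are independent given the header.

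This description of the law of the answers involves $\Omega$ only through $\W(\theta)$. Hence $I(\Omega;A_{[1:N]}\mid\W(\theta))=0$, which implies both privacy conditions.

\subsubsection{Rate}
With $b$ blocks the rate is
\[
\frac{b\,(\ell S+(\ell+1)r)}{N\big(b(S+r)+rS\big)}\ \longrightarrow\ \frac1N\Big(\ell+\frac{r}{S+r}\Big)\qquad(b\to\infty).
\]
Since $S/r=\max_m\ell\kappa_m/T_m$, the limit is the right side of \eqref{eq:ach}. \hfill$\square$

\begin{remark}
The block length grows with $K_1,K_2$, so the scheme is consistent with the bounded-latency converse of \cite{LJJ}. Its decoder multiplies header symbols by stream symbols, so it is not linear in the sense of \cite{FIKW}. The queries are long, but their size does not depend on the number of blocks.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}
We have $T_m/(\ell(K_m-1)+T_m)=T_m/(\ell K_m)+O(K_m^{-2})$. So Theorem \ref{thm:ach} gives the lower bound in \eqref{eq:main} for $C_{\rm sym}$, with error $O(K_{\min}^{-2})$.

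For the upper bound on $C$, label the users so that $T_2/K_2\le T_1/K_1$. Then $K_2\ge K_{\max}/N$. Apply \eqref{eq:conv2} with $s=\lfloor\sqrt{K_2}\rfloor\le K_2/2$. Since $\beta+\sigma=O(1/K_{\min})$,
\[
NC-\ell\le\frac{T_2}{\ell K_2}\Big(1+O\big(K_2^{-1/2}+K_1^{-1}\big)\Big)+O(K_{\min}^{-2})=\frac{T_2}{\ell K_2}+O\big(K_{\max}^{-3/2}+K_{\min}^{-2}\big).
\]
If $T_1=T_2=1$, take $s=1$ instead. If $\ell=1$, use \eqref{eq:conv1}. In both cases the error is $O(K_{\min}^{-2})$. \hfill$\square$

\subsection{Example for Illustration}
Let $N=3$, $T_1=T_2=1$ and $K_1=K_2=2$. Then $\ell=S=r=1$, and the Layer 1 polynomials are scalars $a,\widetilde a,b,\widetilde b$. Take $f_1=0$ and $t_1=1$. To shorten the formulas, we omit the server noise and show only the contribution of the message $\W(1,1)=(w_1,w_2,w_3)$:
\[
\Phi^0=\frac{w_1ab}{x},\qquad\Psi^0=\frac{w_2ab}{x}+\frac{w_3(\widetilde ab+a\widetilde b-ab)}{x^2}.
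\]
Write $u,\widetilde u,v,\widetilde v$ for the values of $a,\widetilde a,b,\widetilde b$ at $x=1$, and let $g=u+v$. Then
\[
\Psi^0(1)+g\,\Phi^0(1)=\lambda v+\mu u,\qquad\lambda=w_1u^2+w_2u+w_3(\widetilde u-u),\qquad\mu=w_1v^2+w_3\widetilde v.
\]
Here $\lambda$ involves only User 1 and $\mu$ only User 2. So the servers can subtract from $\Phi^0$ a linear polynomial whose value at $1$ is $\lambda+\mu$. This leaves
\[
\Psi^0(1)+g\,\Phi(1)=-\lambda u-\mu v.
\]
Each term on the right again involves only one user, so a linear polynomial added to $\Psi^0$ removes both. The users decode $\Phi$ from three answers and compute $\Psi(1)=-g\,\Phi(1)$. They then decode $\Psi$ from four values. Six downloaded symbols yield three desired symbols, so the rate approaches $1/2$.

\section{Conclusion}\label{sec:conclusion}
For $N>T_1+T_2$, the capacity of DB-TPIR exceeds the CSA rate for every finite array. When the array grows with $K_{\max}=o(K_{\min}^2)$, the excess is asymptotic to $\min(T_1/K_1,T_2/K_2)/(N\ell)$, with or without symmetric privacy.

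The exact capacity for finite $K_1,K_2$ remains open, although for three servers only an exponentially small interval is left. For $\ell\ge2$ our bounds do not give the second-order constant when one side of the array is at least of the order of the square of the other. We have not treated the extensions in \cite{LJJ} to more than two users or to secure storage, and we have not tried to minimize the upload.

\end{document}
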